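\documentclass[11pt]{article}

\usepackage{amsmath,amssymb,amsthm}

\newtheorem{Theorem}{Theorem}[section]
\newtheorem{Proposition}{Proposition}[section]
\newtheorem{Corollary}{Corollary}[section]
\newtheorem{Lemma}{Lemma}[section]
\numberwithin{equation}{section}

\def\R{\mathbb{R}}
\def\E{\mathbb{E}}
\def\F{\mathbb{F}}
\def\P{\mathbb{P}}
\def\Bc{\mathcal{B}}
\def\Fc{\mathcal{F}}
\def\Gc{\mathcal{G}}
\def\Hc{\mathcal{H}}
\def\Uc{\mathcal{U}}
\def\Wc{\mathcal{W}}
\def\Yc{\mathcal{Y}}
\def\1{\mathbf{1}}
\def\eps{\varepsilon}
\def\gE{\gamma_{\mathrm E}}
\def\ni{\noindent}
\def\ep{\hbox{ }\hfill$\Box$\medskip}

\begin{document}

\title{The Price of Delayed Renewal\\ in Stochastic Logistic Harvesting}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We ask how much a manager can lose when a resource with stochastic logistic dynamics is harvested instantly but renewed with a delay. Assuming that the delivered quantity is a concave function of the order, we obtain bounds that depend neither on the delay nor on any other parameter. For the long-run average profit with constant prices, continuous renewal and proportional costs, ordering at a constant rate secures the fraction $e^{-\gE}\approx0.5615$ of the optimum without delay, where $\gE$ is Euler's constant. This fraction is the exact worst-case ratio between the optimal profits with and without delay. With a fixed harvesting cost, the fraction $1/2$ is secured, provided that renewing for immediate resale is unprofitable. In finite horizon, with renewal at fixed dates, proportional costs and general prices independent of the population noise, orders that never look at the stock earn at least a quarter of the optimal value. This last bound extends to Beverton--Holt dynamics with independent random coefficients, a class in which $1/4$ is best possible.
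\end{abstract}

\vspace{5mm}
\ni{\bf MSC Classification (2020): 93E20, 49N25, 60G42, 60J60, 92D25}

\section{Introduction}

Fish raised in a hatchery and trees raised in a nursery join the exploitable stock long after they have been ordered. By then the population has changed, and the observation on which the order was based may be worthless. Kharroubi, Lim and Ly Vath \cite{KLL} model this situation by a logistic diffusion which is harvested without delay and renewed with delay. They characterize the value function as a viscosity solution and propose an algorithm to compute it. Their equation has one additional variable for each pending order, so it can be solved numerically only when there are few such orders. It also leaves a basic question unanswered: how much of the value of the resource can the delay destroy?

One might expect that almost all of it can be lost. When the noise is strong, the population dies out unless it is renewed, and a manager without delay buys new individuals precisely when the stock is low. Moreover, the profit is the difference between a revenue and a renewal cost, and these may be nearly equal. A small relative loss of revenue could then remove the whole profit.

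We show that this does not happen when the delivered quantity is concave in the order. We first consider the long-run average profit, with constant prices and orders placed continuously in time. Let $\Lambda_\delta$ be its optimal value under the delay $\delta$. For proportional costs we prove that
\[
\inf\frac{\Lambda_\delta}{\Lambda_0}\;=\;e^{-\gE}\;=\;0.56145\ldots,
\]
where the infimum runs over all delays and all parameters with $\Lambda_0>0$. The lower bound comes from a constant order rate, which is found by maximizing an explicit function of three real variables. With a fixed harvesting cost, constant orders secure one half of $\Lambda_0$, as long as it does not pay to renew the resource only to sell it on delivery.

We then return to the finite horizon model of \cite{KLL}, with its renewal dates and random prices. Without fixed cost, orders that depend on prices alone earn at least a quarter of the optimal value. This holds even against a manager who knows, when ordering, the population noise up to the delivery date. The prices are independent of that noise but need not be Markov. An example shows that in finite horizon no such fraction exists for arbitrary fixed costs.

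Harvesting without delay is well understood for one-dimensional diffusions. We refer to \cite{AH} for ergodic singular control, to \cite{HSZ,LZ} for impulse control, and to \cite{HT,KXYZ} for harvesting combined with instantaneous renewal. Impulse control with delay is treated in \cite{BP,OS}. The results closest to ours come from inventory theory and are of two kinds. First, constant orders become optimal as the lead time grows \cite{G+,XG16,XG18}, and \cite{BCLS} obtains a similar result for open-loop delayed actions in Markov decision processes. Second, some feedback policies are within a constant factor of the minimal cost for every lead time \cite{LJN,X}. In both cases the benchmark is the optimum under the same lead time, so the cost of the delay itself is not bounded. We know of no earlier parameter-free comparison with the undelayed optimum for a renewable resource.

Our long-run bounds compare mean passage times with a verification function of the type used in \cite{AH,KXYZ}. The finite horizon bound needs a different idea. We split the stock into cohorts and average each cohort over the noise that preceded its arrival. The extra crowding caused by this averaging is controlled by a weighted version of the dual Doob inequality \cite{BDG,Ga}, applied in reversed time. The weights allowed in this inequality form a class that is preserved by the logistic flow.

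Section \ref{sec2} sets up the two control problems and Section \ref{sec3} states the bounds. Section \ref{sec4} gives the formula for the constant strategy and two examples which delimit the finite horizon result. The proofs are in Section \ref{sec5}.

\section{Problem formulation}\label{sec2}

\subsection{The control problem in finite horizon}

Let $B$ and $W$ be independent Brownian motions, with completed filtrations $\F^B$ and $\F^W$, and let $\F=(\Fc_t)$ be the filtration they generate together. Between interventions the stock follows
\begin{equation}\label{logistic}
dR_t=\eta R_t(\lambda-R_t)\,dt+\gamma R_t\,dB_t ,
\end{equation}
with $\eta,\lambda,\gamma>0$ and initial value $r\ge0$. The selling price $P$ and the renewal price $Q$ are positive, continuous and $\F^W$-adapted, with square integrable suprema on bounded intervals. The geometric Brownian motions of \cite{KLL} are an example.

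The renewal dates are $t_i=i\Delta$, $i\geq 1$. The horizon is $T=n\Delta$ and the delay is $\delta=m\Delta$, with $m\ge0$ an integer. At $t_i$ the manager orders $\xi_i\in[0,K]$, and the stock increases by $g_0+g(\xi_{i-m})\1_{i>m}$, where $g_0\ge0$ is the natural renewal. The following assumption is in force throughout. It adds concavity to the conditions of \cite{KLL}.

\medskip
\ni\textbf{(H$g$)} The function $g:[0,K]\to\R_+$ is nondecreasing, Lipschitz, concave and not identically zero.
\medskip

The manager also harvests $\Fc_{\tau_k}$-measurable quantities $\zeta_k\ge0$ at $\F$-stopping times $\tau_k\le T$. These are almost surely finite in number and must leave the stock nonnegative. The final liquidation is counted as a harvest at $T$. Given costs $c_1,c_2,c_3\ge0$, the expected profit of such a strategy $\alpha$ is
\[
J(\alpha)=\E\Big[\sum_k\big((P_{\tau_k}-c_1)\zeta_k-c_2\big)-\sum_{i=1}^n(Q_{t_i}+c_3)\xi_i\Big].
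\]
It is well defined because $\sum_k\zeta_k$ is bounded in $L^2$, uniformly in $\alpha$. Indeed, the drift in \eqref{logistic} is bounded above, and $R$ is dominated by the solution of a linear equation with bounded arrivals.

We distinguish three levels of information for the orders. The order $\xi_i$ is
\begin{itemize}
\item \emph{blind} if it is $\Fc^W_{t_i}$-measurable,
\item \emph{ordinary} if it is $\Fc_{t_i}$-measurable,
\item \emph{informed} if it is $\Fc^W_{t_i}\vee\Fc^B_{t_i+\delta}$-measurable.
\end{itemize}
In each case the stock is $\F$-adapted, and harvesting decisions may depend on it. The suprema of $J$ over the three classes are denoted by
\[
\underline v_\delta(T,r)\;\le\; v_\delta(T,r)\;\le\;\overline v_\delta(T,r).
\]
The middle one is the value studied in \cite{KLL}, with zero initial wealth.

\subsection{The long-run problem}

In the long-run problem the prices are constant, with
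\[
\pi:=P-c_1>0,\qquad \kappa:=Q+c_3>0 .
\]
Orders are placed at a progressively measurable rate $\xi_t\in[0,K]$, with $\xi_t=0$ for $t<0$. The delay is any $\delta\geq0$, and the delivery rate $a_t=g(\xi_{t-\delta})$ is added to the drift in \eqref{logistic}. Natural renewal is now included in $g(0)$. Harvests are as above, with finitely many on each bounded interval. We fix $r>0$ and set
\[
\Lambda_\delta=\sup\;\limsup_{T\to\infty}\frac1T\,
\E\Big[\sum_{\tau_k\le T}(\pi\zeta_k-c_2)-\kappa\int_0^T\xi_t\,dt\Big].
\]

A \emph{band rule} with levels $0<S<s$ harvests down to $S$ whenever the stock is at least $s$. A \emph{constant strategy} combines a band rule with a constant order rate in $(0,K]$. We write $\Lambda^c$ for the supremum of the long-run profit over constant strategies. It does not depend on $\delta$. Since a manager without delay can postpone her orders,
\[
\Lambda^c\;\le\;\Lambda_\delta\;\le\;\Lambda_0\qquad\text{for all }\delta\ge0 .
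\]
When $c_2>0$ we shall assume that renewing for immediate resale brings no gain.

\medskip
\ni\textbf{(H$r$)} $\pi g(\xi)\le\kappa\xi$ for all $\xi\in[0,K]$. In particular $g(0)=0$.

\section{Bounds on the value functions}\label{sec3}

\subsection{The long-run price of delay}

\begin{Theorem}\label{thm-long}
Let $\gE$ be Euler's constant.
\begin{itemize}
\item[(i)] If $c_2=0$, then $\Lambda_\delta\ge\Lambda^c\ge e^{-\gE}\Lambda_0$ for every $\delta\ge0$.
\item[(ii)] If $c_2>0$ and {\rm(H$r$)} holds, then $\Lambda_\delta\ge\Lambda^c\ge\frac12\Lambda_0$ for every $\delta\ge0$.
\item[(iii)] For every $\eps>0$ there is a model with $g(\xi)=\xi$, satisfying {\rm(H$r$)}, in which $\Lambda_0>0$ and
\[
\Lambda_\delta\le(e^{-\gE}+\eps)\Lambda_0\qquad\text{for all large }\delta .
\]
It can be chosen with $c_2=0$ or with $c_2>0$.
\end{itemize}
\end{Theorem}

\ni The proof occupies Sections \ref{pf-upper} to \ref{pf-sharp}. Part (iii) concerns all strategies with delay, so no use of the stock or of the pending orders improves the constant in (i). The best constant in (ii) lies between $1/2$ and $e^{-\gE}$, and we do not determine it.

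\subsection{Random prices and finite horizon}

\begin{Theorem}\label{thm-finite}
If $c_2=0$, then for all $T$, $\delta$ and $r$,
\[
\underline v_\delta(T,r)\;\ge\;\tfrac14\,\overline v_\delta(T,r).
\]
More precisely, let $\alpha$ be a strategy with informed orders $\xi_i$, and let $\eps>0$. The blind orders
\[
\tilde\xi_i=\tfrac14\,\E[\xi_i\,|\,\Fc^W_{t_i}],
\]
combined with suitable harvests on a finite deterministic grid, earn at least $\frac14J(\alpha)-\eps$.
\end{Theorem}

To compare different delays, the horizon has to be shifted, since no order is delivered before $\delta$. The next statement applies to the prices of \cite{KLL}, where $P$ has a positive drift.

\begin{Corollary}\label{cor}
If $c_2=0$ and $P$ is a submartingale, then
\[
v_\delta(T+\delta,0)\ge\tfrac14\,v_0(T,0)
\qquad\text{and}\qquad
v_\delta(T+\delta,r)\ge\tfrac15\,v_0(T,r)\quad\text{for all }r\ge0 .
\]
\end{Corollary}

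Both results follow from a statement in discrete time in which the noise need not be Brownian. Let $(\Wc_j)_{0\le j\le N}$ be a filtration, and let $\Bc_1,\dots,\Bc_N$ be $\sigma$-fields such that $\Wc_N,\Bc_1,\dots,\Bc_N$ are independent. Call a sequence \emph{adapted} if its $j$-th term is measurable for $\Wc_j\vee\Bc_1\vee\dots\vee\Bc_j$. Consider the Beverton--Holt maps
\[
\Phi_j(x)=\frac{a_jx}{1+b_jx},
\]
where $a_j,b_j\ge0$ are $\Bc_j$-measurable and $a_j\in L^2$. Let the net prices $\pi_j\ge0$ be $\Wc_j$-measurable and square integrable. For bounded adapted arrivals $A_j\ge0$, set
\[
R_0=A_0,\qquad R_{j+1}=\Phi_{j+1}(R_j-\zeta_j)+A_{j+1},\qquad
\Hc(A)=\sup_\zeta\E\sum_{j=0}^N\pi_j\zeta_j ,
\]
where the supremum is over adapted harvests $0\le\zeta_j\le R_j$.

\begin{Proposition}\label{prop-BH}
With $\bar A_j=\E[A_j|\Wc_j]$, we have $\Hc(\bar A/4)\ge\Hc(A)/4$.
\end{Proposition}

\ni These three results are proved in Sections \ref{pf-doob} and \ref{pf-finite}. We show below that $1/4$ is optimal in the setting of Proposition \ref{prop-BH}. We do not claim that it is optimal for Brownian noise.

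\section{Strategies and examples}\label{sec4}

\subsection{Computation of the constant strategy}\label{sec-const}

In the long-run problem we measure time in units of $2/\gamma^2$ and the stock in units of $\gamma^2/(2\eta)$. This preserves (H$g$), (H$r$) and the ratios of values, so we keep these units in all long-run arguments. The dynamics between harvests become
\[
dR_t=(f(R_t)+a_t)\,dt+\sqrt2\,R_t\,dB_t,\qquad f(y)=\beta y-y^2,\qquad\beta=\frac{2\eta\lambda}{\gamma^2}.
\]
Define
\[
\omega(z)=z^{-\beta}e^{-1/z},\qquad\text{so that}\qquad\omega'(z)=-f(1/z)\,\omega(z).
\]
For a constant delivery rate $u>0$, the scale density is $e^{u/y}/\omega(1/y)$ and $0$ is an entrance boundary. By the classical scale and speed formula, the mean passage time from $S$ to $s>S$ is $\int_S^s\psi_u(y)\,dy$, where
\begin{equation}\label{psi}
\psi_u(y)=\int_0^\infty\frac{\omega(1/y+z)}{\omega(1/y)}\,e^{-uz}dz
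=\int_0^\infty(1+zy)^{-\beta}\exp\Big(\frac{zy^2}{1+zy}-uz\Big)dz .
\end{equation}
This function solves $y^2\psi_u'+(f+u)\psi_u=1$. The renewal-reward theorem gives
\begin{equation}\label{yield}
\Lambda^c=\sup_{0<\xi\le K}\big\{\Yc(g(\xi))-\kappa\xi\big\},\qquad
\Yc(u)=\sup_{0<S<s}\frac{\pi(s-S)-c_2}{\int_S^s\psi_u(y)\,dy}.
\end{equation}
The function $\Yc$ is positive and nondecreasing. If $c_2=0$, it equals $\pi/\inf\psi_u$. The guarantees of Theorem \ref{thm-long} are thus obtained by optimizing over $(\xi,S,s)$, whatever the delay.

\subsection{Examples}

\paragraph{The constant $1/4$ is optimal for Beverton--Holt dynamics.}
Take dates $0,\dots,N+1$, trivial $\sigma$-fields $\Wc_j$ and no initial stock. For $1\le j\le N$, let $b_j=0$ and $a_j\in\{0,1\}$, with $\P(a_j=0)=1/j$. Let $a_{N+1}=1$ and $b_{N+1}=\eps$. The net price is $1$ at date $N+1$ and $0$ before, so there is no reason to harvest early. The last date $I\le N$ with $a_I=0$ is uniform on $\{1,\dots,N\}$.

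Set $y_i=i^{-1/2}$ and $e_i=(y_1+\dots+y_i)/i$. At each date $1\le i\le N$, an arrival $A_i\in[0,1]$ can be bought at the unit cost $(i/N)(1-\eps e_i)$. It survives if and only if $I\le i$, an event independent of $A_i$. With $R=\sum_{i\ge I}A_i$, the expected profit is therefore
\[
\eps\Big(\sum_{i=1}^N\frac iN\,e_i\,\E A_i-\E R^2\Big)+O(\eps^2),
\]
uniformly over strategies. For $A_i=\frac12e_i\1_{a_i=0}$, the bracket equals $\sum e_i^2/(4N)$. For deterministic arrivals it equals $\E[y_IR-R^2]$, which is at most $\sum y_i^2/(4N)$. Since $e_i\sim2y_i$, the ratio of these two numbers tends to $1/4$ as $N\to\infty$. The sequence $(y_i)$ is the usual extremal sequence for Hardy's inequality.

\paragraph{Fixed costs cannot be allowed in Theorem \ref{thm-finite}.}
Take $n=1$, $m=0$, $g(\xi)=\xi$, $g_0=0$, $r>0$, $P-c_1=2$ and $Q+c_3=1$. Let $R^0$ be the uncontrolled stock. Fix $x>2\E R^0_T$, and let $c_2\ge2x$ and $K=c_2-x$. A manager who orders $K$ and liquidates exactly when $2R^0_T>x$ earns $\E(2R^0_T-x)^+$. This number is positive and independent of $c_2$.

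With a blind order $\xi$, the expected profit made at $T$, conditionally on $W$, is at most $\E(2R^0_T+2\xi-c_2)^+-\xi$, the expectation being over $R^0_T$. This is a convex function of $\xi$. It is negative at $K$, and its value at $0$ tends to $0$ as $c_2\to\infty$. A profitable harvest before $T$ requires $\sup_{t\le T}R^0_t\ge c_2/2$. By the $L^2$ bound on the quantity harvested before $T$, the contribution of such harvests also tends to $0$. Hence $\underline v_0/v_0\to0$.

\section{Proof of the main results}\label{sec5}

\subsection{An upper bound on the long-run profit}\label{pf-upper}

For $0<\ell\le\beta/2$, let $h_\ell$ solve $y^2h'+fh=f(\ell)$ on $[\ell,\infty)$ with $h(\ell)=1$. Explicitly,
\begin{equation}\label{h}
h_\ell(y)=\frac1{\omega(1/y)}\Big(\omega(1/\ell)+f(\ell)\int_{1/y}^{1/\ell}\omega(z)\,dz\Big).
\end{equation}
It is positive and tends to $+\infty$ as $y\to\infty$. Moreover $h_\ell'(\ell)=0$ and
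\[
\big(\omega(1/y)\,y^2h_\ell'(y)\big)'=-\omega(1/y)\,f'(y)\,h_\ell(y).
\]
It follows that $h_{\beta/2}\ge1$. For $\ell<\beta/2$, the function $h_\ell$ decreases strictly until a point $y_\ell>\beta/2$. It then increases strictly and returns to the value $1$ at a point $\bar y_\ell$. The equation gives $f(y_\ell)>f(\ell)\ge f(\bar y_\ell)$, and in particular
\begin{equation}\label{yl}
\beta/2<y_\ell<\beta-\ell .
\end{equation}
As the unique minimizer of $h_\ell$ on $[\beta/2,\beta]$, the point $y_\ell$ depends continuously on $\ell$. We set
\[
q(\ell)=\sup_{\ell\le S<s\le\bar y_\ell}\frac{\pi(s-S)-c_2}{\int_S^sh_\ell(y)\,dy},
\]
and call $\ell\in(0,\beta/2)$ \emph{admissible} if $q(\ell)\ge\pi$.

\begin{Lemma}\label{lem-upper}
We have
\[
\Lambda_0\le\sup_{0<\xi\le K}\ \inf_{\ell\ \mathrm{admissible}}
\big\{q(\ell)\big(f(\ell)+g(\xi)\big)-\kappa\xi\big\}.
\]
\end{Lemma}

\ni\textbf{Proof.} Fix an admissible $\ell$ and write $q=q(\ell)$. Define $\varphi$ by $\varphi(0)=0$, $\varphi'=qh_\ell$ on $[\ell,\bar y_\ell]$, and $\varphi'=q$ elsewhere. Then $\varphi$ is $C^1$ and piecewise $C^2$, with $0\le\varphi'\le q$. Since $f\le f(\ell)$ outside $[\ell,\bar y_\ell]$,
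\[
y^2\varphi''+f\varphi'\le qf(\ell)\qquad\text{for }y\ne\bar y_\ell .
\]
We also have $\varphi(s)-\varphi(S)\ge\pi(s-S)-c_2$ for $0\le S\le s$. To see this, use the definition of $q$ on $[S,s]\cap[\ell,\bar y_\ell]$, and $q\ge\pi$ on the rest of $[S,s]$. For any strategy without delay, It\^o's formula and $\varphi\ge0$ give
\[
\E\sum_{\tau_k\le T}(\pi\zeta_k-c_2)\le q\Big(r+Tf(\ell)+\E\int_0^Tg(\xi_t)\,dt\Big).
\]
By concavity the last expectation is at most $Tg(\bar\xi_T)$, where $\bar\xi_T=T^{-1}\E\int_0^T\xi_t\,dt$. Choose horizons along which the upper limit of the profit is attained and $\bar\xi_T$ converges to some $\xi\in[0,K]$. The long-run profit is then at most $q(\ell)(f(\ell)+g(\xi))-\kappa\xi$ for every admissible $\ell$. The value $\xi=0$ can be left out of the supremum because $g$ is nondecreasing. \ep

\subsection{The yield of constant orders}\label{pf-lower}

For a constant $c\in(0,1)$, we look for a delivery rate $u(\ell)$ such that
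\begin{equation}\label{key}
\Yc(u(\ell))\;\ge\;q(\ell)\big(cf(\ell)+u(\ell)\big).
\end{equation}
Euler's constant enters through the function
\[
\chi(\theta)=\theta\log\theta-\log\Gamma(1+\theta),\qquad0<\theta\le1 .
\]
It is convex, since $\chi''(\theta)=1/\theta-\sum_{j\ge1}(j+\theta)^{-2}>0$. As $\chi(1)=0$ and $\chi'(1)=\gE$, we get
\begin{equation}\label{euler}
\chi(\theta)\ge-\gE(1-\theta),\qquad\lim_{\theta\uparrow1}\frac{\chi(\theta)}{1-\theta}=-\gE .
\end{equation}

\begin{Lemma}\label{lem-euler}
Let $c_2=0$ and $c=e^{-\gE}$. Every $\ell\in(0,\beta/2)$ is admissible, and \eqref{key} holds for a function $u$ which maps $(0,\beta/2)$ onto $(0,\infty)$.
\end{Lemma}

\ni\textbf{Proof.} Here $q(\ell)=\pi/h_\ell(y_\ell)>\pi$. Put $w=1/y_\ell$ and $x=1/\ell-w$, and define
\[
F(z)=\int_w^{w+z}\omega(z')\,dz',\qquad u=u(\ell)=c\,\frac{F'(x)}{F(x)} .
\]
We first show that $\log F$ is a concave function of $\log z$. With $y=1/(w+z)$,
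\[
-\frac{zF''(z)}{F'(z)}=zf(y)=\Big(1-\frac y{y_\ell}\Big)(\beta-y).
\]
By \eqref{yl}, both factors are nonnegative and increasing in $z$. For $0<t\le1$, the ratio $F'(tz)/F'(z)$ is therefore at least $1$ and nondecreasing in $z$. The same is true of its integral over $t\in(0,1)$, which is $F(z)/(zF'(z))$. This proves the concavity. The tangent inequality at $x$ reads
\[
F(z)\le F(x)\,(z/x)^\theta\quad\text{for all }z>0,\qquad\text{where }\theta=\frac{xF'(x)}{F(x)}\in(0,1].
\]
Since $ux=c\theta$, an integration by parts in \eqref{psi} gives
\[
\omega(w)\psi_u(y_\ell)=u\int_0^\infty F(z)e^{-uz}dz
\le F(x)\,\frac{\Gamma(1+\theta)}{(c\theta)^\theta}\le\frac{F(x)}c ,
\]
the last step being the inequality in \eqref{euler}. By \eqref{h}, $\pi\omega(w)=q(\ell)(F'(x)+f(\ell)F(x))$. Hence
\[
\Yc(u)\ge\frac\pi{\psi_u(y_\ell)}\ge\frac{c\,\pi\omega(w)}{F(x)}=q(\ell)\big(u+cf(\ell)\big).
\]
The function $u$ is continuous. As $\ell\downarrow0$ we have $x\to\infty$ and $u\le c/x\to0$. As $\ell\uparrow\beta/2$, \eqref{yl} gives $x\to0$ and $u\sim c/x\to\infty$. \ep

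With a fixed cost, the comparison between $\psi_u$ and $h_\ell$ is needed on a whole band.

\begin{Lemma}\label{lem-half}
For $0<\ell<\beta/2$, let $b=\beta-\ell$, $d=\min(b,1)$, $k=(2-d)/(3-d)$ and $u(\ell)=k\ell$. Then
\[
\big(\tfrac12f(\ell)+u(\ell)\big)\,\psi_{u(\ell)}(y)\le h_\ell(y)\qquad\text{for all }y\ge\ell .
\]
Consequently \eqref{key} holds with $c=1/2$ for every admissible $\ell$.
\end{Lemma}

\ni\textbf{Proof.} Put $\nu(z)=\omega(z/\ell)/\omega(1/\ell)$, $w=\ell/y\in(0,1]$ and $e(z)=\exp(-k(z-w))$. Since $f(\ell)=b\ell$, formulas \eqref{psi} and \eqref{h} turn the claim into
\begin{equation}\label{claim}
\Big(k+\frac b2\Big)\int_w^\infty\nu e\,dz\;\le\;1+b\int_w^1\nu\,dz .
\end{equation}
We have $-z\nu'/\nu=\beta-\ell/z$. Thus $z^b\nu(z)$ increases on $(0,1]$ and decreases on $[1,\infty)$. Integrating by parts and using $\nu(1)=1$, we obtain
\begin{align*}
k\int_w^\infty\nu e\,dz-1&=-\int_w^1\nu'(1-e)\,dz+\int_1^\infty\nu'e\,dz\\
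&\le b\int_w^1\frac{\nu(1-e)}z\,dz-b\int_1^\infty\frac{\nu e}z\,dz .
\end{align*}
So \eqref{claim} holds if the two integrals
\[
I_1=\int_w^1\nu\Big[(1-e)\Big(\frac1z-\frac12\Big)-\frac12\Big]dz,\qquad
I_2=\int_1^\infty\nu e\Big(\frac12-\frac1z\Big)dz
\]
are nonpositive.

\medskip
\ni$\bullet$ \emph{The integral $I_1$.} Since $1-e\le kz$, the bracket is at most $L(z)=k(1-z/2)-1/2$. If $b\ge1$, then $k=1/2$ and $L\le0$. If $b<1$, the choice of $k$ gives $\int_0^1z^{-b}L(z)\,dz=0$. The function $L$ changes sign from positive to negative, and the weight $z^b\nu(z)\1_{z\ge w}$ is nondecreasing on $(0,1]$. Hence $\int_w^1\nu L\,dz\le0$.

\medskip
\ni$\bullet$ \emph{The integral $I_2$.} The factor $1/2-1/z$ changes sign from negative to positive, and $z^d\nu(z)$ decreases on $[1,\infty)$. It is therefore enough to show that $x:=\E[1/Z]\ge1/2$, where $Z$ has a density proportional to $z^{-d}e^{-kz}$ on $[1,\infty)$. Integration by parts gives $\E[G'(Z)]=\E[(k+d/Z)G(Z)]$ for $G(z)=z-1$ and for $G(z)=1-1/z$. These two identities are
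\[
\E[Z-1]=\frac{1-d(1-x)}k,\qquad\E\Big[\frac{Z-1}{Z^2}\Big]=\frac{x-k(1-x)}{1+d}.
\]
By the Cauchy--Schwarz inequality, the product of these positive numbers is at least $(1-x)^2$. If $x<1/2$, this yields
\[
\frac14<\frac{(2-d)(1-k)}{4k(1+d)},
\]
that is, $3k<2-d$. This contradicts the definition of $k$.

\medskip
The last assertion follows by comparing the definitions of $\Yc$ and $q$. \ep

\ni\textbf{Proof of Theorem \ref{thm-long} (i) and (ii).} Let $c=e^{-\gE}$ in case (i) and $c=1/2$ in case (ii), and fix $\xi\in(0,K]$. Suppose that $u(\ell)=cg(\xi)$ for some admissible $\ell$. By concavity $cg(\xi)\le g(c\xi)$, so \eqref{key} and \eqref{yield} give
\begin{equation}\label{concl}
q(\ell)\big(f(\ell)+g(\xi)\big)-\kappa\xi\;\le\;\frac{\Yc(g(c\xi))-\kappa c\xi}c\;\le\;\frac{\Lambda^c}c .
\end{equation}
In case (i) such an $\ell$ exists by Lemma \ref{lem-euler}, and Lemma \ref{lem-upper} concludes the proof.

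In case (ii), $\ell$ is admissible as soon as
\[
\Theta(\ell):=\pi\int_\ell^\infty(1-h_\ell)^+dy\;\ge\;c_2 ,
\]
and $q(\ell)=\pi$ when equality holds. By \eqref{h}, $\Theta$ is continuous on $(0,\beta/2]$, and $h_\ell\to0$ locally uniformly on $(0,\infty)$ as $\ell\downarrow0$. Thus $\Theta(0+)=\infty$, while $\Theta(\beta/2)=0$. Let $\ell_0$ be the smallest solution of $\Theta=c_2$. Then every $\ell\le\ell_0$ is admissible and $q(\ell_0)=\pi$.

The function $u$ of Lemma \ref{lem-half} is continuous and $u(0+)=0$. So \eqref{concl} applies if $g(\xi)\le2u(\ell_0)$. Otherwise, since $g(0)=0$, there is $\xi'\in(0,\xi)$ with $g(\xi')=2u(\ell_0)$. By (H$r$), the concave function $x\mapsto\pi g(x)-\kappa x$ is maximal at $0$, hence nonincreasing. Therefore
\[
q(\ell_0)\big(f(\ell_0)+g(\xi)\big)-\kappa\xi\le q(\ell_0)\big(f(\ell_0)+g(\xi')\big)-\kappa\xi'\le2\Lambda^c ,
\]
by \eqref{concl} for $\xi'$. We conclude again with Lemma \ref{lem-upper}. \ep

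\subsection{Optimality of the constant $e^{-\gE}$}\label{pf-sharp}

We prove Theorem \ref{thm-long} (iii). Fix $\theta\in(0,1)$ and take $\beta=1-\theta$, $\pi=1$, $c_2=0$ and $g(\xi)=\xi$. We start from a small delivery rate $u>0$ and choose the cost $\kappa$ so that this rate is optimal for long delays.

\paragraph{Step 1. The yield of a small constant rate.}
By \eqref{psi}, $\psi_u$ is smooth on $[0,\infty)$ and tends to infinity, with $\psi_u(0)=1/u$ and $\psi_u'(0)<0$. It thus has a global minimizer $y^*>0$, and $\Yc(u)=1/\psi_u(y^*)>u$. The function $p=\Yc(u)\psi_u$ satisfies
\begin{equation}\label{p}
y^2p'+(f+u)p=\Yc(u),\qquad p\ge1,\qquad p(y^*)=1,\qquad p'(y^*)=0 .
\end{equation}
Evaluating this equation and its derivative at $y^*$ gives $f(y^*)>0$ and $f'(y^*)\le0$. So $y^*\in[\beta/2,\beta]$. Uniformly for $y$ in this interval,
\[
\int_0^\infty\omega(1/y+z)e^{-uz}dz\sim\Gamma(\theta)u^{-\theta}\qquad\text{as }u\downarrow0 .
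\]
With $M=\omega(1/\beta)=\max\omega$, we deduce that
\begin{equation}\label{asym}
\Yc(u)\sim Mu^\theta/\Gamma(\theta).
\end{equation}

\paragraph{Step 2. An upper bound for long delays.}
We use the sufficiency argument of the stochastic maximum principle. Let $R^*$ be the stationary solution of
\[
dR^*_t=(f(R^*_t)+u)\,dt+\sqrt2\,R^*_t\,dB_t-dL_t ,
\]
reflected downwards at $y^*$. Its initial value is taken independent of $(B,W)$, on an enlarged space. We choose
\[
\kappa=\E\,p(R^*_0)\ge1 ,
\]
so that (H$r$) holds. Put $p_t=p(R^*_t)$. Differentiating \eqref{p} and applying It\^o's formula, we get
\[
dp_t=-\big(2R^*_tp'(R^*_t)+f'(R^*_t)p_t\big)dt+\sqrt2\,R^*_tp'(R^*_t)\,dB_t .
\]
Let $R$ be a stock with bounded delivery rate $a_t$ and cumulative harvest $H_t$. Up to a martingale term,
\[
d(p_tR_t)=p_t\big((R^*_t)^2-(R_t-R^*_t)^2+a_t\big)dt-p_t\,dH_t .
\]
For $R=R^*$ and $H=L$, stationarity gives $\E L_1=\E[p_0(R^*_0)^2]+\kappa u$. It\^o's formula for a primitive of $p$ gives $\E L_1=\Yc(u)$. Returning to a general $R$ and using $p\ge1$, we obtain
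\begin{equation}\label{adjoint}
\E H_T\le\kappa r+T\big(\Yc(u)-\kappa u\big)+\int_0^T\E[p_ta_t]\,dt .
\end{equation}

For constant rates and band rules, this implies $\Yc(xu)\le\Yc(u)+\kappa u(x-1)$ for all $x>0$. Divide by $\Yc(u)$, let $u\downarrow0$ using \eqref{asym}, and then let $x\to1$ from each side. We find that
\begin{equation}\label{kappa}
\kappa u/\Yc(u)\to\theta\qquad\text{as }u\downarrow0 .
\end{equation}

Under the delay $\delta$, the rate $a_t\in[0,K]$ vanishes for $t<\delta$ and is $\Fc_{t-\delta}$-measurable afterwards. By the Markov property of $R^*$,
\[
\E[p_ta_t]\le\kappa\,\E a_t+K\,\E\big|\E[p_\delta|R^*_0]-\kappa\big| .
\]
The last term tends to $0$ as $\delta\to\infty$. Indeed $p$ is bounded on $(0,y^*]$, and the law of a positive recurrent one-dimensional diffusion converges in total variation to its invariant law \cite[Section V.54]{RW}. Since $\int_0^Ta_t\,dt\le\int_0^T\xi_t\,dt$, \eqref{adjoint} and \eqref{kappa} show that for every $K$,
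\begin{equation}\label{sharp-up}
\limsup_{\delta\to\infty}\Lambda_\delta\le\Yc(u)-\kappa u=\big(1-\theta+o(1)\big)\Yc(u).
\end{equation}
Here and below, $o(1)$ refers to $u\downarrow0$ and does not depend on $K$.

\paragraph{Step 3. A lower bound without delay.}
Fix $\ell<\beta$. Order at rate $K$ when $R<\ell$, order nothing otherwise, and use a band rule with $S>\ell$. Put $\iota_K=\int_0^\infty\omega(1/\ell+z)e^{-Kz}dz$. By the scale and speed formula, the mean length of a cycle and the mean time spent below $\ell$ during it are
\[
\int_S^s\Big(\int_{1/y}^{1/\ell}\omega(z)\,dz+\iota_K\Big)\frac{dy}{\omega(1/y)}
\qquad\text{and}\qquad
\int_S^s\frac{\iota_K\,dy}{\omega(1/y)} .
\]
Let $S,s\to\beta$ and then $K\to\infty$, so that $K\iota_K\to\omega(1/\ell)$. This gives
\[
\liminf_{K\to\infty}\Lambda_0\ge\frac{M-\kappa\,\omega(1/\ell)}{\int_{1/\beta}^{1/\ell}\omega(z)\,dz}.
\]
Take $\ell=xu$ with $x$ fixed. The denominator is equivalent to $\ell^{-\theta}/\theta$, and $\omega(1/\ell)\sim\ell^{1-\theta}$. By \eqref{asym} and \eqref{kappa}, the right side equals
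\[
\big(\Gamma(1+\theta)x^\theta-\theta^2x+o(1)\big)\Yc(u).
\]
For $x^{1-\theta}=\Gamma(1+\theta)/\theta$, we obtain
\begin{equation}\label{sharp-low}
\liminf_{K\to\infty}\Lambda_0\ge\Big((1-\theta)\,e^{-\chi(\theta)/(1-\theta)}+o(1)\Big)\Yc(u).
\end{equation}

We now choose $\theta$ close to $1$, then $u$ small, then $K$ large. For $c_2=0$, the result follows from \eqref{euler}, \eqref{sharp-up} and \eqref{sharp-low}. The bound \eqref{sharp-low} is approached by strategies with a finite harvesting frequency, and a fixed cost can only lower $\Lambda_\delta$. So the result also holds for small $c_2>0$. \ep

\subsection{A weighted dual Doob inequality}\label{pf-doob}

Let $\Gc_0\supset\Gc_1\supset\dots\supset\Gc_j$ be $\sigma$-fields. For nonnegative square integrable variables $\rho^0,\dots,\rho^j$, set
\[
R=\sum_i\rho^i,\qquad X=\sum_i\E[\rho^i|\Gc_i],\qquad Y=\sum_i\E[R\rho^i|\Gc_i].
\]
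For $p=1$, the next lemma is the classical inequality $\E X^2\le4\E R^2$, see \cite{BDG,Ga}.

\begin{Lemma}\label{lem-doob}
Let $p:\R_+\to\R_+$ be a bounded $\Gc_j$-measurable random function such that $p(x)$ is nonincreasing and $x^2p(x)$ is nondecreasing. Then
\[
\E[X^2p(X)]\le4\,\E[Yp(X)].
\]
\end{Lemma}

\ni\textbf{Proof.} Put $x^i=\E[\rho^i|\Gc_i]$, $V_i=x^i+\dots+x^j$ and $p_i=\E[p(X)|\Gc_i]$. The variable $V_i$ is $\Gc_i$-measurable and $V_i\le X$. The two monotonicity properties of $p$ therefore give
\begin{equation}\label{two}
V_i^2p_i\le V_i^2p(V_i)\le X^2p(X).
\end{equation}
Let $D=\E[X^2p(X)]$, which is finite. Since $X^2\le2\sum_ix^iV_i$, we have
\[
D\le2\,\E\sum_ix^iV_ip_i=2\,\E\sum_i\rho^iV_ip_i
\le2\Big(\E\sum_iR\rho^ip_i\Big)^{1/2}\Big(\E\sum_i\frac{\rho^i}RV_i^2p_i\Big)^{1/2},
\]
with the convention $0/0=0$. The first expectation on the right equals $\E[Yp(X)]$. The second is at most $D$ by \eqref{two}. \ep

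Let $\Uc$ be the set of $C^1$ functions $U:\R_+\to\R_+$ such that $U'$ is nonnegative and nonincreasing, and $x^2U'(x)$ is nondecreasing. This set is stable under averaging, provided that $U(0)$ and $U'(0)$ are integrable. For $a,b,A,\pi\ge0$, it is also stable under the operations which replace $U(x)$ by
\[
U(ax+A),\qquad U\Big(\frac x{1+bx}\Big),\qquad\max_{0\le y\le x}\{\pi(x-y)+U(y)\}.
\]
For the first, note that $x/(ax+A)$ is nondecreasing when $a>0$. For the second, the map $\phi(x)=x/(1+bx)$ satisfies $x^2\phi'=\phi^2$. For the third, the new derivative is $\max(\pi,U')$.

We now use Lemma \ref{lem-doob} to compare crowding before and after the averaging.

\begin{Lemma}\label{lem-crowd}
Let $U\in\Uc$ and $b\ge0$ be random and $\Gc_j$-measurable. Then
\[
\E\,U\Big(\frac{X/4}{1+bX/4}\Big)\;\ge\;
\E\,U\Big(\frac14\sum_i\E\Big[\frac{\rho^i}{1+bR}\,\Big|\,\Gc_i\Big]\Big).
\]
\end{Lemma}

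\ni\textbf{Proof.} Restricting to sets of $\Gc_j$ and using monotone convergence, we may assume that $b$, $U(0)$ and $U'(0)$ are bounded. For $t\in[0,1]$, let $\rho^i_t=\rho^i/(1+tbR)$, and let $R_t,X_t,Y_t$ be the corresponding sums. We have $\partial_t\rho^i_t=-bR_t\rho^i_t$, so Fubini's theorem gives $X_t=X-b\int_0^tY_s\,ds$. The function
\[
U_t(x)=U\Big(\frac x{1+(1-t)bx}\Big)
\]
belongs to $\Uc$ and satisfies $\partial_tU_t(x)=bx^2U_t'(x)$. Hence
\[
\E\,U_1(X_1/4)-\E\,U_0(X_0/4)=\frac1{16}\int_0^1\E\big[b\,U_t'(X_t/4)\,(X_t^2-4Y_t)\big]dt .
\]
The integrand is nonpositive by Lemma \ref{lem-doob}, applied with $p(x)=b\,U_t'(x/4)$. \ep

\subsection{Blind orders}\label{pf-finite}

\ni\textbf{Proof of Proposition \ref{prop-BH}.} We first write the dynamic programming recursion for the arrivals $\bar A/4$. Set $U_N(x)=\pi_Nx$ and, for $j<N$,
\[
C_j(y)=\E\big[U_{j+1}\big(\Phi_{j+1}(y)+\bar A_{j+1}/4\big)\,\big|\,\Wc_j\big],\qquad
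U_j(x)=\max_{0\le y\le x}\{\pi_j(x-y)+C_j(y)\}.
\]
By induction, $C_j$ and $U_j$ have $\Wc_j$-measurable versions in $\Uc$, whose values and derivatives at $0$ are integrable. By independence, the formula defining $C_j(y)$ remains valid in expectation when $y$ is random and known at date $j$. The maximum is attained by harvesting down to a $\Wc_j$-measurable level, as in the escapement rule of \cite{Reed}. This rule earns $\E\,U_0(\bar A_0/4)$, so
\begin{equation}\label{HU}
\Hc(\bar A/4)\ge\E\,U_0(\bar A_0/4).
\end{equation}

Now fix adapted harvests $\zeta$ for the arrivals $A$, with stock $R_j$. We split this stock into cohorts $\rho^i_j$, $i\le j$, which share all losses proportionally:
\[
\rho^j_j=A_j,\qquad
\hat\rho^i_j=\rho^i_j\Big(1-\frac{\zeta_j}{R_j}\Big),\qquad
\rho^i_{j+1}=\frac{a_{j+1}\,\hat\rho^i_j}{1+b_{j+1}(R_j-\zeta_j)} .
\]
These variables are square integrable, with $\sum_i\rho^i_j=R_j$ and $\sum_i\hat\rho^i_j=R_j-\zeta_j$. Let
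\[
\Gc_i=\Wc_N\vee\Bc_{i+1}\vee\dots\vee\Bc_N,\qquad
X_j=\sum_{i\le j}\E[\rho^i_j|\Gc_i],\qquad
\hat X_j=\sum_{i\le j}\E[\hat\rho^i_j|\Gc_i].
\]
Conditioning on $\Gc_i$ integrates out $\Bc_1,\dots,\Bc_i$. Consequently $X$ and $\hat X$ are adapted, and $\E[A_j|\Gc_j]=\bar A_j$. We also have $0\le\hat X_j\le X_j$. Since $\pi_j$ is measurable for every $\Gc_i$,
\[
\E[\pi_j(X_j-\hat X_j)]=\E[\pi_j\zeta_j].
\]
Taking $y=\hat X_j/4$ in the definition of $U_j(X_j/4)$, we get for $j<N$
\[
\E\,U_j(X_j/4)\ge\tfrac14\E[\pi_j\zeta_j]+\E\,U_{j+1}\big(\Phi_{j+1}(\hat X_j/4)+\bar A_{j+1}/4\big).
\]
Apply Lemma \ref{lem-crowd} to the variables $\hat\rho^i_j$, with $b=b_{j+1}$ and $U(x)=U_{j+1}(a_{j+1}x+\bar A_{j+1}/4)$. Both $b$ and $U$ are $\Gc_j$-measurable. The lemma shows that the last term is at least $\E\,U_{j+1}(X_{j+1}/4)$. Finally $X_0=\bar A_0$ and $\E\,U_N(X_N/4)=\frac14\E[\pi_NR_N]\ge\frac14\E[\pi_N\zeta_N]$. Summing over $j$ gives
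\[
\E\,U_0(\bar A_0/4)\ge\tfrac14\,\E\sum_{j=0}^N\pi_j\zeta_j .
\]
Together with \eqref{HU}, this proves the proposition. \ep

\ni\textbf{Proof of Theorem \ref{thm-finite}.} Let $0=s_0<\dots<s_N=T$ be a grid containing the renewal dates. The flow of \eqref{logistic} over $[s_{j-1},s_j]$ is the Beverton--Holt map with
\[
a_j=Z_{s_j},\qquad b_j=\eta\int_{s_{j-1}}^{s_j}Z_t\,dt,\qquad
Z_t=e^{(\eta\lambda-\gamma^2/2)(t-s_{j-1})+\gamma(B_t-B_{s_{j-1}})}.
\]
Let $\Bc_j$ be generated by the increments of $B$ on this interval, and put $\Wc_j=\Fc^W_{s_j}$ and $\pi_j=(P_{s_j}-c_1)^+$. Let $A_0=r$, and for $j\ge1$ let $A_j$ be the arrival at $s_j$ under $\alpha$. These arrivals are adapted because the orders are informed.

Consider the rule which harvests only on the grid and leaves at $s_j$ the same stock as $\alpha$. It is feasible because the flow is increasing. On each path, $\alpha$ has finitely many harvests, and the flow and the price are continuous. As the mesh tends to $0$, the revenue of this rule at the prices $\pi_j$ therefore converges almost surely to $\sum_k(P_{\tau_k}-c_1)^+\zeta_k$. By Fatou's lemma, for a fine enough grid,
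\[
\Hc(A)\ge\E\sum_k(P_{\tau_k}-c_1)\zeta_k-4\eps .
\]

Since $B$ and $W$ are independent, $\E[g(\xi_i)|\Fc^W_{t_i+\delta}]=\E[g(\xi_i)|\Fc^W_{t_i}]$. By (H$g$) and Jensen's inequality,
\[
g(\tilde\xi_i)\ge\tfrac14\,g\big(\E[\xi_i|\Fc^W_{t_i}]\big)\ge\tfrac14\,\E[g(\xi_i)|\Fc^W_{t_i}].
\]
The arrivals under the orders $\tilde\xi$ are thus at least $\bar A/4$, and any harvests feasible for $\bar A/4$ remain feasible. We omit those made when $P\le c_1$, which contribute nothing to $\Hc$. By Proposition \ref{prop-BH} and its proof, we obtain an expected revenue of at least $\Hc(A)/4$. Since $Q$ is $\F^W$-adapted, the expected cost of $\tilde\xi$ is exactly a quarter of that of $\xi$. The profit is therefore at least $J(\alpha)/4-\eps$. \ep

\ni\textbf{Proof of Corollary \ref{cor}.} By Theorem \ref{thm-finite}, the problem with no delay and $r=0$ has a blind strategy which harvests on a grid and earns at least $\frac14v_0(T,0)-\eps$. It is a functional of $(W,B)$. We evaluate this functional on $(W,B_{\delta+\cdot}-B_\delta)$, which has the same law.

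In the problem with delay $\delta$, place the resulting orders at their original dates, order nothing after $T$, and postpone every harvest by $\delta$. The orders are still blind and have the same expected cost. The actual stock at $t+\delta$ dominates the simulated stock at $t$, so the harvests are feasible. A harvest $\zeta$ postponed from $t$ to $t+\delta$ is $\Fc^W_t\vee\Fc^B_{t+\delta}$-measurable. Since $P$ is a submartingale independent of $B$, we have $\E[P_{t+\delta}\zeta]\ge\E[P_t\zeta]$. This construction works for any initial stock, so
\[
v_\delta(T+\delta,r)\ge\tfrac14\,v_0(T,0)\qquad\text{for all }r\ge0 .
\]

Let $v^\circ(T,r)$ be the value when there are no orders and no arrivals. Clearly $v^\circ(T,r)\le v_\delta(T+\delta,r)$. Given a strategy without delay, split its stock into the descendants of the initial stock and those of the arrivals, and share each harvest proportionally. Each part suffers at least as much crowding as it would alone. Its share of the harvests is therefore feasible when it is managed separately. Hence
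\[
v_0(T,r)\le v_0(T,0)+v^\circ(T,r)\le5\,v_\delta(T+\delta,r).
\]
\ep

\begin{thebibliography}{99}

\bibitem{AH} L. H. R. Alvarez E. and A. Hening, Optimal sustainable harvesting of populations in random environments, \emph{Stochastic Process. Appl.} 150 (2022).

\bibitem{BCLS} X. Bai, X. Chen, M. Li and A. Stolyar, Asymptotic optimality of semi-open-loop policies in Markov decision processes with large lead times, \emph{Oper. Res.} 71 (2023).

\bibitem{BP} B. Bruder and H. Pham, Impulse control problem on finite horizon with execution delay, \emph{Stochastic Process. Appl.} 119 (2009).

\bibitem{BDG} D. L. Burkholder, B. J. Davis and R. F. Gundy, Integral inequalities for convex functions of operators on martingales, \emph{Proc. Sixth Berkeley Symp. Math. Statist. Probab.}, Vol. 2 (1972).

\bibitem{Ga} A. M. Garsia, \emph{Martingale Inequalities: Seminar Notes on Recent Progress}, Benjamin, 1973.

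\bibitem{G+} D. A. Goldberg, D. A. Katz-Rogozhnikov, Y. Lu, M. Sharma and M. S. Squillante, Asymptotic optimality of constant-order policies for lost sales inventory models with large lead times, \emph{Math. Oper. Res.} 41 (2016).

\bibitem{HSZ} K. L. Helmes, R. H. Stockbridge and C. Zhu, Long-term average impulse and singular control of a growth model with two revenue sources, arXiv:2601.09646 (2026).

\bibitem{HT} A. Hening and K. Tran, Harvesting and seeding of stochastic populations: analysis and numerical approximation, \emph{J. Math. Biol.} 81 (2020).

\bibitem{KLL} I. Kharroubi, T. Lim and V. Ly Vath, Optimal exploitation of a resource with stochastic population dynamics and delayed renewal, arXiv:1807.04160 (2018).

\bibitem{KXYZ} K. Kunwai, F. Xi, G. Yin and C. Zhu, On an ergodic two-sided singular control problem, arXiv:2108.05500 (2021).

\bibitem{LJN} R. Levi, G. Janakiraman and M. Nagarajan, A 2-approximation algorithm for stochastic inventory control models with lost sales, \emph{Math. Oper. Res.} 33 (2008).

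\bibitem{LZ} Z. Liu and M. Zervos, The solution to an impulse control problem motivated by optimal harvesting, arXiv:2403.17875 (2024).

\bibitem{OS} B. {\O}ksendal and A. Sulem, Optimal stochastic impulse control with delayed reaction, \emph{Appl. Math. Optim.} 58 (2008).

\bibitem{Reed} W. J. Reed, Optimal escapement levels in stochastic and deterministic harvesting models, \emph{J. Environ. Econom. Management} 6 (1979).

\bibitem{RW} L. C. G. Rogers and D. Williams, \emph{Diffusions, Markov Processes and Martingales}, Vol. 2, Cambridge University Press, 2000.

\bibitem{X} L. Xin, 1.79-approximation algorithms for continuous review single-sourcing lost-sales and dual-sourcing inventory models, \emph{Oper. Res.} 70 (2022).

\bibitem{XG16} L. Xin and D. A. Goldberg, Optimality gap of constant-order policies decays exponentially in the lead time for lost sales models, \emph{Oper. Res.} 64 (2016).

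\bibitem{XG18} L. Xin and D. A. Goldberg, Asymptotic optimality of tailored base-surge policies in dual-sourcing inventory systems, \emph{Management Sci.} 64 (2018).

\end{thebibliography}

\end{document}
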